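# A Sharp Threshold for Properly Learning Depth-Two Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson's algorithm learns $s$-term DNF formulas in polynomial time with membership queries under the uniform distribution, but its hypothesis is a vote over parities. We determine how accurate a polynomial-time learner can be if its hypothesis must be a depth-two formula or a list of rules.

For every constant $\gamma>0$, we give a polynomial-time algorithm that outputs a depth-two formula of size $s^{1+\gamma}$ and accuracy $\frac12+s^{-\gamma}$. The classical guarantee is $\frac12+\Omega(1/s)$. We then show that accuracy $\frac12+s^{-o(1)}$ requires superpolynomial time. The lower bound holds for hypotheses of any size if exponentially secure local pseudorandom generators exist, and for hypotheses of size $s^{a}$, with $a>1$ a constant, under Gap-ETH. Under the first assumption, DNF formulas therefore cannot be properly learned in polynomial time even to 51% accuracy, with queries and under the uniform distribution.

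## 1 Introduction

A DNF formula is a collection of if-then rules, and learning such formulas has been a basic problem since Valiant introduced the PAC model [Val84]. One of the main positive results is Jackson's Harmonic Sieve [Jac97]. Under the uniform distribution, with membership queries, it learns $s$-term DNFs on $n$ variables to error $\varepsilon$ in time $\mathrm{poly}(n,s,1/\varepsilon)$.

The Harmonic Sieve is *improper*: it does not return rules. Verbeurgt's algorithm [Ver90] returns a DNF, but takes time $n^{O(\log(s/\varepsilon))}$. In polynomial time, the best published guarantee that we know of for a rule-based hypothesis comes from the weak learner of Blum et al. [BFJ+94]. It finds a parity with accuracy $\frac12+\Omega(1/s)$. This parity can be taken to have $O(\log s)$ variables, so it can be written as a DNF of size $\mathrm{poly}(s)$.

Published hardness results do not explain this gap. Those that allow queries either use a specially constructed distribution, or require both inverse-polynomial error and a hypothesis of nearly minimum size. We ask:

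> *How accurately can a polynomial-time algorithm learn a DNF under the uniform distribution, if it must express its answer as rules?*

We show that it can beat random guessing by any fixed inverse power of $s$ and, under established hardness assumptions, by no more.

### 1.1 Our contributions

A *term* is a conjunction of literals, and its *width* is the number of literals. A *depth-two formula* is a DNF or a CNF, and its *size* is the number of terms or clauses. Our lower bounds cover a larger class of hypotheses.

**Definition 1 (Rule list [Riv87]).** A rule list of size $t$ is a sequence $(T_1,b_1),\dots,(T_t,b_t)$ of terms and bits, with $T_t$ the empty term. It outputs the bit attached to the first satisfied term.

DNFs, CNFs and decision trees are all rule lists, with size larger by at most one.

The *advantage* of a hypothesis $h$ on a target $f:\{0,1\}^n\to\{0,1\}$ is
$$\mathrm{adv}(h)=\Pr[h=f]-\tfrac12 .$$
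Probabilities over inputs are uniform unless stated otherwise. A learner receives $n$, $s$ and query access to $f$, and must succeed with probability $2/3$. Guarantees are required only for sufficiently large $s$. Logarithms are to base two.

#### 1.1.1 Every polynomial advantage is achievable

**Theorem 1 (Algorithm).** For every constant $\gamma\in(0,1)$, there is an algorithm that learns size-$s$ depth-two formulas to advantage $s^{-\gamma}$ in time
$$\mathrm{poly}(n)\cdot s^{O(\log(2/\gamma)/\gamma^2)}.$$
Its hypothesis is a depth-two formula of size at most $s^{1+\gamma}$.

The hypothesis may be a CNF even when the target is a DNF.

#### 1.1.2 No larger advantage is achievable

We use two assumptions from the literature.

**Assumption 1 (Exponentially secure local generators; see [AIK08, App17]).** There are constants $d_0$ and $c>0$, and maps $G_N:\{0,1\}^N\to\{0,1\}^{2N}$, such that each output bit depends on at most $d_0$ input bits and circuits of size $2^{cN}$ distinguish the output of $G_N$ from uniform with advantage $o(1)$.

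**Assumption 2 (Gap-ETH, bounded-occurrence form [Din16, MR17]).** There are constants $B_0$ and $c>0$ for which no randomized $2^{cN}$-time algorithm solves the following problem. Given a 3-CNF on $N$ variables, each occurring at most $B_0$ times, decide whether it is satisfiable or every assignment violates at least $cN$ clauses.

Assumption 1 follows, for example, from exponentially hard regular one-way functions of constant locality [App17].

**Theorem 2 (Hardness for hypotheses of any size).** Under Assumption 1, for every $C$ there is a $\gamma>0$ such that no $(ns)^C$-time algorithm learns $s$-term DNFs to advantage $s^{-\gamma}$ with a rule list as its hypothesis.

In particular, for every fixed $\varepsilon<\frac12$, no polynomial-time algorithm learns DNFs to error $\varepsilon$ with DNF hypotheses. The degree of the polynomial may depend arbitrarily on $\varepsilon$.

For hypotheses as small as those of Theorem 1, the worst-case assumption suffices.

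**Theorem 3 (Hardness under Gap-ETH).** Under Assumption 2, there is a constant $a>1$ such that the conclusion of Theorem 2 holds for rule lists of size at most $s^a$.

## 2 Related work

**Algorithms for DNF.** Jackson's algorithm boosts the weak learner of [BFJ+94], which uses the Fourier search of [GL89, KM93]. Gheorghiu [Ghe26] recently gave an improper polynomial-time query algorithm for *agnostically* learning DNFs to any constant excess error. Theorem 2 shows that, under Assumption 1, no such algorithm can be proper, even without noise. Alman, Nadimpalli, Patel and Servedio [ANPS25] learn DNFs whose terms have equal width in quasipolynomial time, using queries and DNF hypotheses, under arbitrary distributions.

**Hardness of proper learning.** Distribution-free proper learning of DNF is NP-hard [PV88, ABF+08], and Feldman [Fel09] extended this to learners with queries. For the uniform distribution, Feldman derives hardness from truth-table minimization; see also [KS08]. That route requires inverse-polynomial error and permits the hypothesis to exceed the target size by at most a logarithmic factor. Our assumptions are stronger, and our conclusions allow much larger hypotheses and error tending to $\frac12$.

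Koch, Strassle and Tan [KST23] prove constant-error hardness for properly learning decision trees with queries, using non-uniform distributions. The uniform-distribution question for decision trees was posed in [BLQT22b].

**Techniques.** Branching on several high-scoring candidates is used for decision trees in [BLQT22a], with influences as scores, and in [BLP+23], with impurity scores. Our algorithm branches on sets of variables with large Fourier coefficients. Approximating a function by randomly sampled terms appears in [Tal96, OW07].

Applebaum, Ishai and Kushilevitz [AIK08] showed that local generators imply inapproximability. Our encoding of constraints as sets to be hit is in the style of [LY94], and merging variables into blocks is standard in exponential-time reductions.

## 3 The algorithm

### 3.1 Background and notation

By negating the target and the hypothesis if necessary, it suffices to treat DNF targets. If the type of the target is unknown, we try both and test the results.

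We identify a term $\rho$ with its set of literals and with its indicator function. For a function $u$, let $u_\rho$ be its restriction to the subcube where $\rho$ holds. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\widehat u(S)=\mathbb E[u\chi_S]$, and $g=2f-1$.

**Fact 1 ([GL89, KM93]).** Given queries to $u:\{0,1\}^n\to[-1,1]$, one can find $O(1/\tau^2)$ sets that include every $S$ with $|\widehat u(S)|\ge\tau$. For failure probability $\beta$, the running time is $\mathrm{poly}(n,1/\tau,\log(1/\beta))$.

Fix the constants
$$\xi=\frac1{\lceil 13/\gamma\rceil},\qquad \delta=\xi^{1/\xi},\qquad c=\frac{\xi^2}{\log(1/\xi)},$$
and the parameters
$$w=\lceil\log s\rceil+4,\qquad d=cw,\qquad \tau=2^{-4w},\qquad \theta=\tfrac14\,2^{-3\xi w}.$$
The binary entropy of $c$ is at most $c\log(e/c)\le4\xi^2\le\xi$. Hence
$$\delta^{-d}=2^{\xi w},\qquad \sum_{j\le d}\binom wj\le 2^{\xi w}.\tag{1}$$

Let $\mathcal R$ be a collection of at most $s$ terms of width at most $w$. Define
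$$\widetilde\rho(x)=\delta^{\#\{\text{literals of }\rho\text{ violated by }x\}},\qquad N=\sum_{\rho\in\mathcal R}\rho,\qquad M=1+\sum_{\rho\in\mathcal R}\widetilde\rho .$$
Thus $N$ counts satisfied terms and $M$ is a smoothed count. We have $1+N\le M\le2^w$, and flipping one input bit changes $M$ by a factor of at most $1/\delta$.

Terms that are individually accurate can all derive their accuracy from the same tiny region. To avoid counting that region repeatedly, we weight inputs by $1/M$.

**Definition 2 (Score).** For $\rho\in\mathcal R$ and a set $S$ of variables outside $\rho$,
$$\mathrm{score}(\rho,S)=\frac{\mathbb E[g\chi_S/M\mid\rho]}{\mathbb E[1/M\mid\rho]}.$$

> **Given:** Queries to an $s$-term DNF $f$.
>
> **Output:** A depth-two formula with advantage at least $s^{-\gamma}$.
>
> 1. Estimate $\Pr[f=1]$ within $0.02$. If the estimate is below $0.42$, return the constant $0$. Otherwise, initialize a list $\mathcal L$ with the empty term.
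> 2. Choose at most $s$ terms $\mathcal R\subseteq\mathcal L$ by greedy maximum coverage on a fresh uniform sample. Form $M$.
> 3. For each $\rho\in\mathcal R$, apply Fact 1 to $(1/M)_\rho$ and $(g/M)_\rho$. Let $\mathcal C_\rho$ be the union of the two outputs, and estimate their scores within $\theta/2$. Call $\rho$ *informative* if some $S_\rho\in\mathcal C_\rho$ of size at most $d$ has estimated score at least $3\theta/2$ in absolute value. Record its sign $\sigma_\rho$.
> 4. If some $\rho\in\mathcal R$ is not informative, delete one such $\rho$ from $\mathcal L$. Insert all terms of width at most $w$ obtained by extending $\rho$ with an assignment to some $S\in\mathcal C_\rho$ with $|S|>d$. Go to Step 2.
> 5. Otherwise, draw $\mathrm{poly}(s)$ formulas using Lemma 3. Among those of size at most $s^{1+\gamma}$, return the most accurate on a fresh sample.

*Figure 1: The algorithm of Theorem 1.*

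### 3.2 Basic properties of the algorithm

The first lemma says that a fragment of a target term either has a good score or can be extended by many literals at once.

**Lemma 1 (A good score or a long extension).** Let $\rho\in\mathcal R$, and let $T\supseteq\rho$ be a term of width at most $w$ that implies $f$. Let $V$ be the set of variables of $T$ outside $\rho$. At least one of the following holds.

- (a) Some $S\subseteq V$ with $|S|\le d$ has $|\mathrm{score}(\rho,S)|\ge2\theta$.
- (b) For some $S\subseteq V$ with $|S|>d$, the Fourier coefficient at $S$ of $(1/M)_\rho$ or of $(g/M)_\rho$ has magnitude at least $\tau$.

The other two lemmas turn good scores into a formula.

**Lemma 2 (Smoothing loses little weight).** If $\Pr[N\ge1]\ge\frac15$, then $\mathbb E[N/M]\ge\frac1{10}2^{-3\xi w}$.

**Lemma 3 (Rounding).** Suppose that $\Pr[N\ge1]\ge\frac15$. Suppose also that for each $\rho\in\mathcal R$ we are given a set $S_\rho$ of size at most $d$ and a sign $\sigma_\rho$ with $\sigma_\rho\,\mathrm{score}(\rho,S_\rho)\ge\theta$. Then in time $\mathrm{poly}(n,s)$ we can sample a depth-two formula with expected advantage $\Omega(2^{-12\xi w}/w)$. Its size exceeds $s^{1+\gamma}$ with probability at most $2^{-s}$.

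The three lemmas are proved in Appendix A.

### 3.3 Proof of Theorem 1

**Running time.** Step 4 replaces a term by $O(2^w/\tau^2)=2^{O(w)}$ children. Each child has more than $cw$ additional literals, and no term has width above $w$. The insertions therefore form a tree of depth at most $1/c$, with $2^{O(w/c)}$ nodes. Each iteration except the last deletes a node.

All estimates concern averages of bounded, efficiently computable functions, and the denominator of a score is at least $2^{-w}$. There are $2^{O(ns)}$ unions of at most $s$ terms, so a polynomial-size sample estimates all their measures within $0.01$. We can therefore make all estimates and all calls to Fact 1 correct, with probability $0.9$, in total time $\mathrm{poly}(n)\cdot2^{O(w/c)}$. Assume that they are correct.

**Correctness.** If Step 1 returns, its advantage is at least $0.06$. Otherwise $\Pr[f=1]\ge0.4$. Call a term of $f$ *narrow* if its width is at most $w$. The remaining terms have total measure at most $1/32$, so the narrow terms cover measure at least $0.36$.

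We claim that every narrow term $T$ always contains a member of $\mathcal L$, as a set of literals. This holds initially. Suppose that Step 4 deletes some $\rho\subseteq T$. A set satisfying Lemma 1(a) would have Fourier coefficient of magnitude at least $2\theta2^{-w}\ge\tau$ in $(g/M)_\rho$. It would belong to $\mathcal C_\rho$ and make $\rho$ informative. So Lemma 1(b) holds, and one of the inserted children is contained in $T$.

At every iteration, then, some $s$ or fewer members of $\mathcal L$ cover measure at least $0.36$. Greedy maximum coverage is a $(1-1/e)$-approximation, so
$$\Pr[N\ge1]\ge(1-1/e)\cdot0.35-0.01>\tfrac15 .$$
Lemma 3 therefore applies in Step 5. Let $\alpha=\Omega(s^{-12\xi}/\log s)$ be its lower bound on the expected advantage. Advantages are at most $\frac12$, so a draw has advantage at least $\alpha/2$ with probability at least $\alpha$. With probability $0.9$, Step 5 returns a formula of the required size with advantage at least $\alpha/4$. This exceeds $s^{-\gamma}$ for large $s$. ∎

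## 4 Lower bounds

We reduce from a gap version of hitting set. An instance is a hypergraph with nonempty edges, together with an integer $w$. It is *$B$-bounded* if it has at most $Bw$ vertices and all edge sizes and vertex degrees are at most $B$. Notation other than that of Section 1 is local to this section and Appendix B.

**Definition 3.** For $\kappa>1$, let $\mathrm{HS}(\kappa)$ be the following statement. For every $A$ there is a $B$ such that no randomized $2^{Aw}$-time algorithm distinguishes, on all $B$-bounded instances with $w$ sufficiently large,

- YES instances, which have a hitting set of size at most $w$, from
- NO instances, in which every hitting set has size greater than $\kappa w$.

**Lemma 4 (Hard hitting set instances).** Assumption 1 implies $\mathrm{HS}(\kappa)$ for every $\kappa>1$. Assumption 2 implies $\mathrm{HS}(\kappa)$ for some $\kappa>1$.

**Intuition for the reduction.** Give each vertex a few input bits, and accept when every edge contains a bit equal to $1$. A small hitting set provides short certificates for typical accepted inputs. We also accept all inputs in which unusually many vertices have few ones. These inputs have short certificates of their own, so the function becomes *exactly* a small DNF, and the learner's guarantee applies whatever it queries.

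Without a small hitting set, a short term leaves many disjoint edges untouched. Each input that it accepts can then be changed in exponentially many ways into inputs that it still accepts but that violate edges. Taking an OR of independent copies converts this into a bound on the advantage.

### 4.1 The hard functions

Fix constants $1\le a<\kappa$ and $B$. Let $\kappa'=(a+\kappa)/2$, and choose $\iota\in(0,\frac13]$ with $a(1+3\iota)<\kappa'$. Let $r$ be a sufficiently large constant in terms of $B$ and $\iota$. Throughout, $w$ is large in terms of these constants.

**Description of $F_m$.** Take a $B$-bounded instance with $U$ vertices, and give each vertex $r$ input bits. A vertex is *light* if fewer than $2^{-1-\iota}r$ of its bits are $1$. An edge is *dead* if all bits of all its vertices are $0$. With $L=\lfloor w/r^2\rfloor$, define
$$\mathsf{Alive}=[\text{no edge is dead}],\qquad \mathsf{Rare}=[\text{more than }L\text{ vertices are light}],$$
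$$\varphi=\mathsf{Alive}\vee\mathsf{Rare}.$$
Let $F_m$ be the OR of $m$ copies of $\varphi$ on disjoint variables. Set
$$m_{\max}=\big\lceil2^{w/(2r^2)}\big\rceil,\qquad s=\big\lceil2^{(1+3\iota)w}\big\rceil .$$
For $m\le m_{\max}$, the function $F_m$ has at most $s$ variables and can be evaluated in time $\mathrm{poly}(s)$.

**Lemma 5 (YES instances give small DNFs).** For a YES instance and every $m\le m_{\max}$, the function $F_m$ has a DNF with at most $s$ terms.

**Lemma 6 (NO instances defeat rule lists).** There is a constant $c_0>0$ with the following property. For every NO instance there is an $m\le m_{\max}$ such that every rule list of size at most $s^a$ has advantage at most $2^{-c_0w}$ on $F_m$.

Lemmas 4–6 are proved in Appendix B.

### 4.2 Proof of Theorems 2 and 3

Assume $\mathrm{HS}(\kappa)$, and fix $C\ge1$ and $1\le a<\kappa$. Consider an $(ns)^C$-time learner that, whenever $n\le s$, returns a rule list of size at most $s^a$ with advantage $s^{-\gamma}$, where $\gamma\le1$.

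Given a hitting set instance, run the learner $O(w)$ times on each of $F_1,\dots,F_{m_{\max}}$. Discard runs that exceed the time bound or do not return a rule list of size at most $s^a$. Estimate the advantage of each remaining hypothesis within $s^{-\gamma}/4$. Answer YES if, for every $m$, some estimate is at least $s^{-\gamma}/2$.

This takes time $s^{O(C)}\le2^{Aw}$ for large $w$, where $A$ depends only on $C$. Take the $B$ that $\mathrm{HS}(\kappa)$ provides for this $A$, and then take $c_0$ from Lemma 6. Set $\gamma=\min\{1,c_0/3\}$.

By Lemma 5, the procedure accepts YES instances with high probability. Since $s\le2^{2w}$, we have $2^{-c_0w}<s^{-\gamma}/4$ for large $w$. By Lemma 6, the procedure rejects NO instances with high probability. This contradicts $\mathrm{HS}(\kappa)$, so no such learner exists.

For Theorem 3, take $\kappa$ from Lemma 4 and any $a\in(1,\kappa)$. For Theorem 2, observe that when $n\le s$ the learner has time to write at most $s^{2C}$ rules. Take $a=2C$ and $\kappa=2C+1$. ∎

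## 5 Conclusion

Under Assumption 1, a polynomial-time query learner that outputs depth-two formulas or rule lists can attain advantage $s^{-\gamma}$ on DNFs for every fixed $\gamma>0$, and cannot attain $s^{-o(1)}$. Under Gap-ETH, the same threshold holds for hypotheses of size $s^a$ with $a>1$ sufficiently close to one.

We leave three questions open. First, can Theorem 1 always return a DNF when the target is a DNF? Second, does Theorem 2 follow from Gap-ETH? It would suffice to derive $\mathrm{HS}(\kappa)$ for every $\kappa$. Third, what is the precise superpolynomial running time needed for constant error?

## References

- [ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.
- [AIK08] B. Applebaum, Y. Ishai, E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 2008.
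- [ANPS25] J. Alman, S. Nadimpalli, S. Patel, R. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839.
- [App17] B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. *FOCS*, 2017.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- [BLP+23] G. Blanc, J. Lange, C. Pabbaraju, C. Sullivan, L.-Y. Tan, M. Tiwari. Harnessing the power of choices in decision tree learning. *NeurIPS*, 2023.
- [BLQT22a] G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Properly learning decision trees in almost polynomial time. *JACM*, 2022.
- [BLQT22b] G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Open problem: Properly learning decision trees in polynomial time? *COLT*, 2022.
- [Din16] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
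- [Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *JCSS*, 2009.
- [Ghe26] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.
- [GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- [Jac97] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 1997.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [KS08] S. Khot, R. Saket. Hardness of minimizing and learning DNF expressions. *FOCS*, 2008.
- [KST23] C. Koch, C. Strassle, L.-Y. Tan. Properly learning decision trees with queries is NP-hard. *FOCS*, 2023.
- [LY94] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *JACM*, 1994.
- [MR17] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
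- [OW07] R. O'Donnell, K. Wimmer. Approximation by DNF: Examples and counterexamples. *ICALP*, 2007.
- [PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.
- [Riv87] R. Rivest. Learning decision lists. *Machine Learning*, 1987.
- [Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- [Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.
- [Ver90] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*, 1990.

## A Proofs deferred from Section 3

**Proof of Lemma 1.** Assume that (b) fails. For $z\in\{0,1\}^V$, let $E_z$ be the event that $\rho$ holds and that the literals of $T$ violated by the input are exactly those indexed by the ones of $z$. Define
$$u(z)=\mathbb E[1/M\mid E_z],\qquad v(z)=\mathbb E[g/M\mid E_z],\qquad \mu=\mathbb E[1/M\mid\rho]\ge2^{-w}.$$
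Since $T$ implies $f$, we have $v(0)=u(0)$. Flipping the variables in $J\subseteq V$ is a bijection between $E_0$ and $E_{\mathbf 1_J}$, so
$$u(\mathbf 1_J)\le\delta^{-|J|}u(0).$$

Up to sign, the Fourier coefficients of $u$ and $v$ are those of $(1/M)_\rho$ and $(g/M)_\rho$ on subsets of $V$. Let $u'$ and $v'$ be their Fourier truncations to degree at most $d$. Because (b) fails, $|u-u'|$ and $|v-v'|$ are everywhere at most $\zeta:=2^w\tau=2^{-3w}$.

Write $u'(z)=\sum_{|I|\le d}c_I\prod_{i\in I}z_i$. Möbius inversion gives
$$|c_I|=\Big|\sum_{J\subseteq I}(-1)^{|I\setminus J|}u'(\mathbf 1_J)\Big|\le2^{|I|}\big(\delta^{-d}u(0)+\zeta\big).$$
Truncation preserves the mean. By (1),
$$\mu=\mathbb E[u']=\sum_{|I|\le d}2^{-|I|}c_I\le2^{2\xi w}\big(u(0)+\zeta\big).$$
Since $\zeta\le\frac14\mu2^{-2\xi w}$, it follows that
$$v'(0)\ge u(0)-\zeta\ge\mu2^{-2\xi w}-2\zeta\ge\tfrac12\mu2^{-2\xi w}.$$
The value $v'(0)$ is a sum of at most $2^{\xi w}$ Fourier coefficients of $v$, each of degree at most $d$. One of them has magnitude at least $\frac12\mu2^{-3\xi w}=2\theta\mu$. This is (a). ∎

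**Proof of Lemma 2.** Let $\omega=M^{\xi-1}$. Flipping $j$ bits changes $\omega$ by a factor of at most $\delta^{-(1-\xi)j}$. Write $x^{\oplus I}$ for $x$ with the bits in $I$ flipped. Summing over subsets $I$ of the variables of $\rho$,
$$\mathbb E[\omega\widetilde\rho]=\sum_I\delta^{|I|}\,\mathbb E\big[\omega(x^{\oplus I})\rho(x)\big]\le(1+\delta^\xi)^w\,\mathbb E[\omega\rho]\le e^{\xi w}\,\mathbb E[\omega\rho].$$
Now sum over $\rho\in\mathcal R$ and use $M^\xi\le2^{\xi w}$:
$$\mathbb E[\omega(M-1)]\le e^{\xi w}\,\mathbb E[\omega N]\le2^{3\xi w}\,\mathbb E[N/M].$$
Wherever $N\ge1$ we have $M\ge2$, and so $\omega(M-1)\ge(M-1)/M\ge\frac12$. The left side is therefore at least $\frac1{10}$. ∎

**Proof of Lemma 3.** Put
$$P=\sum_{\rho\in\mathcal R}\sigma_\rho\,\rho\,\chi_{S_\rho},\qquad \eta=\tfrac1{40}2^{-6\xi w},\qquad M_\pm=M\pm\eta P.$$
The assumption on the scores and Lemma 2 give
$$\mathbb E[gP/M]\ge\theta\,\mathbb E[N/M]\ge\eta.\tag{2}$$

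*Both $M_+$ and $M_-$ are nonnegative combinations of terms.* We have
$$M_\pm=1+\sum_\rho(\widetilde\rho-\eta\rho)+\eta\sum_\rho\rho\,(1\pm\sigma_\rho\chi_{S_\rho}).$$
Here
$$\widetilde\rho=\sum_{\rho'\subseteq\rho}(1-\delta)^{|\rho'|}\delta^{|\rho|-|\rho'|}\rho'$$
is a convex combination in which $\rho$ itself has coefficient at least $(1-\delta)^w\ge2^{-2\xi w}\ge\eta$. Also, $\rho(1\pm\sigma_\rho\chi_{S_\rho})$ is twice a sum of at most $2^d$ terms. This gives explicit representations of $M_\pm$ with $\mathrm{poly}(s)$ terms and total coefficient at most $4s2^d$.

*Sampling.* For $\lambda>0$, form a DNF $D_\pm$ by including each term of the representation of $M_\pm$ independently, with probability $1-e^{-\lambda b}$ if its coefficient is $b$. For every $x$,
$$\Pr[D_\pm(x)=1]=1-e^{-\lambda M_\pm(x)}.\tag{3}$$
We choose $\ln\lambda$ uniformly in $[\ln\lambda_0,\ln\lambda_1]$, where
$$\lambda_0=\frac{\eta^2}{8s},\qquad\lambda_1=\ln\frac{8s}{\eta^2}.$$
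This interval has length $\Lambda=O(w)$. We output $D_+$ or the CNF $\neg D_-$, each with probability $\frac12$. Sampling with polynomially many bits of precision changes the bounds below negligibly.

For every such $\lambda$, the expected size is at most $4\lambda_1s2^d=O(s^{1+c}\log s)$. Since $c<\gamma$, a Chernoff bound gives the size claim.

*Advantage.* We have $|P|\le N\le M-1$, and $\big|\ln\frac{1+t}{1-t}-2t\big|\le|t|^3$ for $|t|\le\frac12$. Taking $t=\eta P/M$ and using (2),
$$\mathbb E\Big[g\ln\frac{M_+}{M_-}\Big]\ge2\eta^2-\eta^3\ge\tfrac32\eta^2 .$$
Frullani's integral gives
$$\ln\frac{M_+}{M_-}=\int_0^\infty\frac{e^{-\lambda M_-}-e^{-\lambda M_+}}{\lambda}\,d\lambda .$$
Because $M_\pm\ge1$ and $|M_+-M_-|\le2s$, the integrand has magnitude at most $2se^{-\lambda}$. Each of the ranges $\lambda<\lambda_0$ and $\lambda>\lambda_1$ thus contributes at most $\eta^2/4$. By (3),
$$\mathbb E[g(D_+-D_-)]\ge\eta^2/\Lambda,$$
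where the expectation includes the sampling. Finally, for fixed $D_+$ and $D_-$,
$$\mathrm{adv}(D_+)+\mathrm{adv}(\neg D_-)=\mathbb E_x[g(D_+-D_-)].$$
The output therefore has expected advantage at least $\eta^2/(2\Lambda)$. ∎

## B Proofs deferred from Section 4

### B.1 Proof of Lemma 4

Consider hypergraphs on a vertex set $[N]\times\Sigma$ in which $|\Sigma|$, the edge sizes and the degrees are bounded by constants. A *labeling* of $I\subseteq[N]$ is a set containing exactly one vertex $(i,\sigma_i)$ for each $i\in I$. The *$\kappa_0$-labeling problem* is to distinguish two cases: some labeling of $[N]$ is a hitting set, or every hitting set has size greater than $\kappa_0N$.

**Claim 1.** Suppose that $\mathrm{HS}(\kappa)$ fails and $\kappa_0>\kappa$. Then for every $\epsilon>0$, and every choice of the constant bounds, the $\kappa_0$-labeling problem has a randomized $O(2^{\epsilon N})$-time algorithm.

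*Proof.* Let $A$ be such that, for every $B$, the problem in Definition 3 has a $2^{Aw}$-time algorithm. If there is an empty edge, there is no hitting set and we reject.

Otherwise, split $[N]$ into $w=\lceil N/\ell\rceil$ groups of size at most $\ell=\lceil2A/\epsilon\rceil$. Create a new vertex for each labeling of each group. Replace each edge by the set of new vertices whose labelings meet it. The new instance is $B$-bounded for some constant $B$.

A labeling of $[N]$ that hits all old edges gives a new hitting set of size $w$. A new hitting set of size at most $\kappa w$ gives an old one of size at most $\ell\kappa w$, which is at most $\kappa_0N$ for large $N$. Solving the new instance takes time $2^{Aw}=O(2^{\epsilon N/2})$. ∎

**From Assumption 2.** Use the $2N$ literals as vertices. The edges are the clauses and the pairs $\{x_i,\neg x_i\}$. A satisfying assignment is a labeling that hits every edge.

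Let $\kappa_0=1+c/(2B_0)$. A hitting set of size at most $\kappa_0N$ contains a literal of every variable, and contains both literals for at most $cN/(2B_0)$ variables. An assignment contained in this set can violate only clauses involving those variables, so it violates at most $cN/2$ clauses. Thus Gap-ETH and Claim 1 give $\mathrm{HS}(\kappa)$ for all $1<\kappa<\kappa_0$.

**From Assumption 1.** Suppose that $\mathrm{HS}(\kappa)$ fails, and fix an integer $\kappa_0>\kappa$. Composing the generators a constant number of times gives
$$G:\{0,1\}^N\to\{0,1\}^{\Delta N},\qquad\Delta\ge16\kappa_0,$$
with constant locality $d$. Let $\epsilon$ be a sufficiently small constant multiple of $c$. Choose a constant $k\ge2$ large enough that, with
$$R=\lceil kd\Delta/\epsilon\rceil,\qquad K=2\kappa_0R,$$
we have $K^d\le2^{k/2}$. This is possible because $K$ grows linearly in $k$.

Let $\Sigma=\{0,1\}^k$. Applying $G$ to $k$ independent seeds defines a map $\Sigma^N\to\Sigma^{\Delta N}$. By a hybrid argument with constantly many steps, circuits of size $2^{cN/2}$ distinguish its output from uniform with advantage $o(1)$. We construct a distinguisher that contradicts this.

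Call an input position *heavy* if it feeds more than $R$ outputs. There are at most $d\Delta N/R$ heavy positions, so they have at most $2^{\epsilon N}$ labelings.

Given $z\in\Sigma^{\Delta N}$ and a labeling $\psi$ of the heavy positions, build a hypergraph on $[N]\times\Sigma$ as follows. Let $I_j$ be the set of non-heavy inputs of output $j$. A labeling of $I_j$ is *consistent* if, together with $\psi$, it produces $z_j$. For each $j$, include as an edge every subset of $I_j\times\Sigma$ that meets all consistent labelings of $I_j$. Edge sizes are at most $d2^k$, and degrees are at most $R2^{d2^k}$.

Suppose that $z$ is produced by a seed in $\Sigma^N$. For the corresponding $\psi$, this seed is a labeling that hits every edge.

Suppose instead that $z$ is uniform. Fix $\psi$ and a vertex set $H$ of size at most $\kappa_0N$. If $H$ is a hitting set, it contains a consistent labeling of every $I_j$. Otherwise $(I_j\times\Sigma)\setminus H$ would be an edge that it misses.

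At most $\kappa_0N/K$ positions have more than $K$ labels in $H$. The non-heavy ones among them feed at most $\kappa_0NR/K=N/2$ outputs. For each other output $j$, the set $H$ contains at most $K^d$ labelings of $I_j$. One of these is consistent with probability at most $K^d2^{-k}\le2^{-k/2}$, independently across $j$. Hence
$$\Pr_z[H\text{ is a hitting set}]\le2^{-k\Delta N/4}\le2^{-4k\kappa_0N}.$$
There are at most $(e2^k)^{\kappa_0N}\le2^{2k\kappa_0N}$ choices of $H$, and at most $2^{kN}$ choices of $\psi$. Except with probability $2^{-kN}$, none of the hypergraphs has a hitting set of size at most $\kappa_0N$.

The distinguisher applies Claim 1 for every $\psi$, taking the majority of $O(N)$ runs, and accepts if any answer is positive. It has advantage $1-o(1)$ and runs in time $2^{2\epsilon N}\mathrm{poly}(N)$. Fixing its randomness gives a circuit of size $2^{O(\epsilon N)}<2^{cN/2}$, a contradiction. ∎

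### B.2 Proof of Lemma 5

The event $\mathsf{Rare}$ is the OR of the terms that specify the full contents of $L+1$ light vertices. Their number is at most
$$\binom U{L+1}2^{r(L+1)}\le(eBr^22^r)^{L+1}\le2^{\iota w}$$
for large $r$. It remains to cover the set $Y$ of inputs satisfying $\mathsf{Alive}\wedge\neg\mathsf{Rare}$ by terms that imply $\varphi$.

Let $H$ be a hitting set of size at most $w$. Say that $\pi\in[r]^H$ *suits* $y\in Y$ if, for every vertex $v\in H$ that is not light in $y$, bit $\pi(v)$ of $v$ is $1$. A uniform $\pi$ suits a fixed $y$ with probability at least $2^{-(1+\iota)w}$. So $\lceil rU2^{(1+\iota)w}\rceil$ independent choices all fail with probability at most $e^{-rU}$. There are only $2^{rU}$ inputs, so some set $\Pi$ of that size contains a suitable $\pi$ for every $y\in Y$.

Fix $y\in Y$ and a suitable $\pi\in\Pi$. Let $H_0$ be the set of light vertices of $H$, so $|H_0|\le L$. At most $BL$ edges meet $H_0$, and none is dead. Choose a bit equal to $1$ in each of these edges, and call the resulting set of bits $E$.

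Consider the term requiring that all bits of $E$, and bit $\pi(v)$ of every $v\in H\setminus H_0$, equal $1$. The input $y$ satisfies it. Every edge meets $H_0$ or $H\setminus H_0$, so the term places a $1$ in every edge. It therefore implies $\varphi$.

The term is determined by $(\pi,H_0,E)$. The number of possible pairs $(H_0,E)$ is at most
$$(eBr^2)^{w/r^2}(er^3)^{Bw/r^2}\le2^{\iota w/2}$$
for large $r$. Altogether, $\varphi$ has a DNF with at most $2^{(1+2\iota)w}$ terms. Since $m_{\max}\le2^{\iota w}$, each $F_m$ has a DNF with at most $s$ terms. ∎

### B.3 Proof of Lemma 6

Fix a NO instance, and let $W=\kappa'w$.

**Claim 2 (Narrow DNFs mostly accept inputs with dead edges).** There is an integer $k=\Omega(w)$ such that every DNF $D$ on the variables of $\varphi$, with terms of width at most $W$, satisfies
$$\Pr[D\wedge\mathsf{Alive}]\le2^{-k}\Pr[D].$$

*Proof.* Set
$$t=\lceil(\kappa-\kappa')w/B\rceil,\qquad Q=2^{B^2+rB},\qquad k=\lfloor t/(2Q)\rfloor.$$
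For each $y$ satisfying $D\wedge\mathsf{Alive}$, choose a term of $D$ that it satisfies. This term touches at most $W$ vertices. Take a maximal family of pairwise disjoint edges avoiding those vertices. The touched vertices and the vertices of this family together form a hitting set, which must have size greater than $\kappa w$. The family therefore has at least $t$ edges. Fix $t$ of them.

For each set $J$ of $k$ of these edges, let $y^J$ be $y$ with all bits in those edges set to $0$. The chosen term remains satisfied, so $D(y^J)=1$. Each $y$ gives $\binom tk\ge(2Q)^k$ pairs $(y,J)$.

Now fix $y'$ of the form $y^J$. Since $y$ has no dead edge, every dead edge of $y'$ meets an edge of $J$. Thus $y'$ has at most $B^2k$ dead edges. In any pair that produces $y'$, the set $J$ consists of dead edges of $y'$, which leaves at most $2^{B^2k}$ choices. Given $J$, there are at most $2^{rBk}$ choices for the overwritten bits. So at most $Q^k$ pairs produce $y'$.

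Counting pairs in both ways gives $(2Q)^k\Pr[D\wedge\mathsf{Alive}]\le Q^k\Pr[D]$. ∎

**Choosing $m$.** A vertex is light with probability $q\le e^{-\Omega_\iota(r)}$. For large $r$,
$$\Pr[\mathsf{Rare}]\le\binom U{L+1}q^{L+1}\le(eBr^2q)^{L+1}\le2^{-w/r^2}.$$
Let $p=\Pr[\varphi=1]$. If every vertex contains a $1$, then $\varphi=1$. Together with Claim 2 for $D\equiv1$, this gives
$$2^{-w/(2r^2)}\le(1-2^{-r})^{Bw}\le p\le2^{-k}+2^{-w/r^2}.$$
Let $m$ be the least integer with $(1-p)^m\le\frac12$. Then $m\le\lceil1/p\rceil\le m_{\max}$, and
$$\big|\Pr[F_m=0]-\tfrac12\big|\le p,\qquad m\Pr[\mathsf{Rare}]\le2\cdot2^{-w/(2r^2)}.$$
Every Boolean $h$ satisfies
$$\Pr[h=F_m]=\mathbb E[h]+\Pr[F_m=0]\big(1-2\,\mathbb E[h\mid F_m=0]\big).$$
Hence
$$\mathrm{adv}(h)\le\big|\mathbb E[h]-\mathbb E[h\mid F_m=0]\big|+p.\tag{4}$$

**Removing wide rules.** Take a rule list of size at most $s^a$, and delete all rules of width above $W$. Its output changes on a fraction at most $s^a2^{-W}$ of the inputs. This is $2^{-\Omega(w)}$ because $a(1+3\iota)<\kappa'$. Let $h$ be the resulting list.

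**A hybrid argument.** Write the input as $(y_1,\dots,y_m)$, with one block for each copy of $\varphi$. Fix $i$ and the other blocks $y_{-i}$. Consider the first rule that is satisfied by $y_{-i}$ and has no variable in block $i$. It exists because the last term is empty. Let $D_i$ be the OR of all earlier terms, restricted by $y_{-i}$.

Then $D_i$ is a DNF in $y_i$ of width at most $W$, and $h$ is constant on the values of $y_i$ outside $D_i$. Moreover, $D_i(y_i)=1$ exactly when the first rule satisfied by the whole input has a variable in block $i$. That rule touches at most $W$ blocks, so
$$\sum_{i=1}^m\mathbb E_{y_{-i}}\Pr_{y_i}[D_i]\le W.\tag{5}$$

Let $\mu_b$ be the uniform distribution on $\varphi^{-1}(b)$. A uniform block has distribution $p\mu_1+(1-p)\mu_0$. Conditioned on $F_m=0$, the blocks are independent with distribution $\mu_0$. Change the blocks from uniform to $\mu_0$, one at a time.

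For fixed $y_{-i}$, changing block $i$ changes the expectation of $h$ by
$$p\,\big|\mathbb E_{\mu_1}h-\mathbb E_{\mu_0}h\big|\le p\,\mu_1(D_i)+p\,\mu_0(D_i).$$
By Claim 2,
$$p\,\mu_1(D_i)=\Pr[D_i\wedge\varphi]\le2^{-k}\Pr[D_i]+\Pr[\mathsf{Rare}].$$
Also $p\,\mu_0(D_i)\le2p\Pr[D_i]$, since $p\le\frac12$.

In every hybrid, the density of $y_{-i}$ relative to uniform is at most $(1-p)^{-(m-1)}<2$. Summing over $i$ and applying (5),
$$\big|\mathbb E[h]-\mathbb E[h\mid F_m=0]\big|\le2(2^{-k}+2p)W+2m\Pr[\mathsf{Rare}]=2^{-\Omega(w)}.$$
Together with (4) and the bound for the deleted rules, this proves the lemma. ∎
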